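\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\En}{\mathcal E}
\newcommand{\Cl}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\fe}{\mathfrak e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\avg}{avg}

\title{An Entropic Conditional Central Limit Theorem on the Lattice:\\
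the Gaussian Free Field for Every Log-Concave Noise Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place independent variables with a common log-concave density on the edges of $\Z^d$, $d\ge2$, and observe the configuration modulo gradients of functions supported in a large domain. We prove that the centered conditional law of a linear statistic with a Lipschitz macroscopic profile converges to a Gaussian law with deterministic variance. Unless the profile is divergence free, the convergence holds in expected relative entropy. Consequently, when the increments of a signal are measured in such noise, the centered flat-prior posterior converges to a Gaussian free field in finite-dimensional distributions. The density need not be smooth, symmetric, strictly log-concave or everywhere positive, so uniform, exponential and Laplace noise are included. The main ingredient is a coercivity estimate for the Helffer--Sj\"ostrand energy that requires no lower bound on the curvature of the potential.
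\end{abstract}

\section{Introduction}

The entropic central limit theorem of Linnik \cite{Lin} and Barron \cite{Bar} concerns normalized sums of independent, identically distributed variables with finite variance. Such sums approach the Gaussian law in relative entropy as soon as one of them has finite entropy. Johnson and Barron \cite{JB} proved the counterpart for Fisher information.

Ma, Yao, Yuan and Zhang \cite{MYYZ} proved a conditional version, in which each summand carries its own side information. For absolutely continuous conditional laws with finite expected variance, Ye, Yao, Yuan and Wang \cite{YYYW} showed that finiteness of one expected conditional entropy is again necessary and sufficient. Ye and Yao \cite{YY} treated conditional Fisher information under log-concavity. In these theorems the summands remain independent after conditioning.

The question that motivated \cite{MYYZ} concerns side information that couples the summands. Is a linear combination of $N$ independent variables still nearly Gaussian after a number of other linear combinations proportional to $N$ has been observed? For regular inputs to the Hadamard transform, \cite{MYYZ} answers this through a recursion. Up to signs, its two steps put two noisy measurements in series or in parallel. The present paper answers the question for the cubic lattice, a network with no such recursion, when the noise is log-concave.

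Let $\theta$ be an unknown function on a large set $\Lambda_n\subset\Z^d$, vanishing outside it. We observe
\begin{equation}\label{eq:obs}
Y_e=\nabla\theta(e)+\xi_e
\end{equation}
on the edges, where the $\xi_e$ are independent with density $f=e^{-V}$. This is synchronization over the group $\R$; see \cite{AMMSS}. The data reveal the sum of the noise around every cycle. Under the flat prior, the posterior density of $\theta$ is proportional to
\begin{equation}\label{eq:post}
\exp\Big(-\sum_e V\big(Y_e-\nabla\theta(e)\big)\Big).
\end{equation}
We show that for every log-concave $f$ the large-scale fluctuations of \eqref{eq:post} are those of a Gaussian free field. Its stiffness is deterministic, positive and finite.

The measure \eqref{eq:post} is a gradient interface model with quenched disorder on the Nishimori line \cite{Nis}. Without disorder, the free field limit was proved for $0<c\le V''\le C$ by Naddaf and Spencer \cite{NS} and by Giacomin, Olla and Spohn \cite{GOS}. Later work relaxes the upper bound \cite{AT}, or treats a continuous solid-on-solid model \cite{AW}, classes of non-convex potentials \cite{BS,BCS}, and particular planar models with hard constraints \cite{OAI}. To our knowledge these results do not cover \eqref{eq:post} for a general convex $V$. The difficulty is that $V''$ acts as a conductance. For uniform noise, which gives the hammock potential of \cite{BLL}, this conductance is zero inside the support and infinite at its ends.

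Our main new tool is a coercivity estimate that does not use a lower bound on $V''$. A first-passage argument shows that the two ends of an edge are joined by a path whose edges can each be moved, by adding a gradient, to a place where $V$ is curved. We combine this with a truncation argument that does not use an upper bound on $V''$.

Several ideas are borrowed. The energy is that of Helffer and Sj\"ostrand \cite{HS}, which also underlies the variational formula for Fisher information in \cite{BBN}. Homogenizing it is the approach of \cite{NS}, and we follow the scheme of $\Gamma$-convergence \cite{DM}. Deformations that are constant on clusters of nearly saturated constraints come from Richthammer \cite{Ric} and Mi\l o\'s and Peled \cite{MP}. Localization by conditional expectation is used in Varadhan's work on non-gradient systems \cite{Var}.

Section \ref{sec:main} contains the statements and an example. Section \ref{sec:energy} states the coercivity estimate and homogenizes the energy. Section \ref{sec:proof} deduces the main theorem, and Appendix \ref{app} proves the coercivity estimate.

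\section{Main result}\label{sec:main}

The edge from $x$ to $x+\be_i$ is written $e=(x,i)$, and $\nabla\phi(x,i)=\phi_{x+\be_i}-\phi_x$. We regard $\nabla\phi(x)$ and $\xi(x)$ as vectors in $\R^d$. For a finite set $B$, let $\partial B$ be its outer vertex boundary, $\bar B=B\cup\partial B$, and $E(B)$ the set of edges touching $B$. Elements of $\R^B$ are extended by zero.

Let $\Phi_B\in\R^B$ minimize $\sum_{e\in E(B)}(\xi_e-\nabla\phi(e))^2$, and put $\eta_B=\xi-\nabla\Phi_B$. Knowing $\eta_B$ means knowing $\xi$ modulo $\nabla\R^B$. Given $\eta_B$, the vector $\Phi_B$ has density proportional to
\begin{equation}\label{eq:fibre}
\phi\longmapsto\prod_{e\in E(B)}f\big(\eta_B(e)+\nabla\phi(e)\big).
\end{equation}
For a nonempty bounded open set $D\subset\R^d$ and a Lipschitz map $g:\R^d\to\R^d$, set
\[
\Lambda_n=\{x\in\Z^d:x+[-1,1]^d\subset nD\},\qquad \eta_n=\eta_{\Lambda_n},
\]
\[
S_n=n^{-d/2}\sum_{(x,i)\in E(\Lambda_n)}g_i(x/n)\,\xi(x,i),\qquad W_n=S_n-\E[S_n\mid\eta_n].
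\]
As in \cite{YYYW}, the symbols $h(W_n\mid\eta_n)$ and $J(W_n\mid\eta_n)$ denote the entropy and the Fisher information of the conditional law. They are random variables.

\begin{theorem}[Entropic conditional central limit theorem on the lattice]\label{th:main}
Let $d\ge2$, and let the $\xi_e$ be independent with a log-concave density $f$ of variance $s^2$. There is a symmetric positive definite matrix $\ba$, depending only on $d$ and $f$, with the following properties. For $D$ and $g$ as above, define
\begin{equation}\label{eq:sigma}
\sigma^2=\sigma^2(g)=\sup_{\psi\in H^1_0(D)}\int_D\big(2g\cdot\nabla\psi-\nabla\psi\cdot\ba\nabla\psi\big).
\end{equation}
\begin{enumerate}
\item[(i)] $\E\Var(W_n\mid\eta_n)\to\sigma^2$, and $\E[e^{itW_n}\mid\eta_n]\to e^{-\sigma^2t^2/2}$ in $L^1$ for every $t\in\R$.
\item[(ii)] If $g$ is not divergence free in $D$, then $\sigma^2>0$ and
\[
\lim_{n\to\infty}\E h(W_n\mid\eta_n)=\tfrac12\log(2\pi e\sigma^2).
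\]
\item[(iii)] If, in addition, $J(f)<\infty$, then $\E J(W_n\mid\eta_n)\to\sigma^{-2}$.
\item[(iv)] $s^{-2}\Id\le\ba\le J(f)\Id$. The matrix $\ba-s^{-2}\Id$ is positive definite unless $f$ is Gaussian. If $f$ is even, then $\ba$ is a multiple of $\Id$.
\end{enumerate}
\end{theorem}

Let $\mathcal G$ be the inverse of $-\operatorname{div}\ba\nabla$ on $D$ with zero boundary values. For $\varphi\in C_c^\infty(\R^d)$, write $\theta(\varphi)=n^{-d/2-1}\sum_x\varphi(x/n)\theta_x$.

\begin{corollary}[Free field limit of the posterior]\label{cor}
Under the assumptions of Theorem \ref{th:main}, observe \eqref{eq:obs} on $E(\Lambda_n)$, with any true signal in $\R^{\Lambda_n}$. Under the flat prior, the centered posterior law of $(\theta(\varphi_1),\dots,\theta(\varphi_m))$ converges weakly, in probability, to the centered Gaussian law with covariance $(\int_D\varphi_j\,\mathcal G\varphi_l)_{j,l}$. The error of the posterior mean converges in distribution to the same law, and its covariance converges.
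\end{corollary}

\begin{remark}[Conditional relative entropy]
Since $\E W_n^2\to\sigma^2$, part (ii) is equivalent to
\[
\E\,\mathrm{KL}\big(\mathrm{Law}(W_n\mid\eta_n)\,\big\|\,\mathcal N(0,\sigma^2)\big)\longrightarrow0 .
\]
In particular, the conditional laws converge in total variation, in probability.
\end{remark}

\begin{remark}[Comparison and scope]
In \cite{YYYW} the limiting variance is the expected conditional variance of one summand. Here it is determined by a homogenized coefficient. The least-squares estimator has the limiting covariance that corresponds to $s^{-2}\Id$, so by (iv) it is asymptotically inefficient for every non-Gaussian log-concave noise. We obtain no rate of convergence. We make no claim for densities that are not log-concave, or for the interface model without disorder.
\end{remark}

\begin{example}[Uniform noise]
Let $\xi_e\sim\mathrm{Unif}(-1,1)$. The posterior is the uniform distribution on the random polytope
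\[
\{\theta\in\R^{\Lambda_n}:|Y_e-\nabla\theta(e)|<1\text{ for all }e\in E(\Lambda_n)\}.
\]
Here $s^2=1/3$ and $J(f)=\infty$. A uniform point of this polytope, minus its centroid, converges to a free field with $\ba=a\,\Id$ and $3<a<\infty$. So the centroid improves on least squares by a constant factor only. By contrast, for a single location parameter in uniform noise, the posterior mean improves the rate of convergence.
\end{example}

\section{Coercivity and homogenization of the energy}\label{sec:energy}

We may assume that $f$ has mean zero. Let $I$ be the interior of its support. Let $f_k=e^{-V_k}$ be the density proportional to $e^{-t^2/k}(f*\gamma_{1/k})(t)$, where $\gamma_{1/k}$ is the $\mathcal N(0,1/k)$ density. Then $V_k$ is smooth, $2/k\le V_k''\le k+2$, and $f_k(t)\le Ce^{-c|t|}$. Also $V_k\to V$ locally uniformly on $I$, and $V_k\to\infty$ outside $\bar I$. By convexity, the $V_k'$ are uniformly bounded on compact subsets of $I$.

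\emph{In this section and in the appendix, the noise has density $f_k$ with $k$ large. Constants never depend on $k$ or $n$.} We write $\|\cdot\|_q$ for the norm of $L^q(\PP)$, and $(\tau_x\xi)(y)=\xi(x+y)$.

\subsection{The energy and its coercivity}

For a function $G$ of $\xi$, let $\partial_yG(\xi)=\frac{d}{dt}G(\xi+t\nabla\mathbf 1_y)|_{t=0}$, in the weak sense. A \emph{field} is a family $w=(w_x)$ of square-integrable functions of $\xi$. It is a field \emph{on} $B$ if $w_x=0$ for $x\notin B$ and $\partial_yw_x\in L^2$ for $x,y\in B$. Define
\[
\fe_x^B(w)=\sum_{i=1}^dV_k''(\xi(x,i))\,\nabla w(x,i)^2+\sum_{y\in B}(\partial_yw_x)^2,
\]
\[
\En(w;A,B)=\sum_{x\in A}\E\,\fe_x^B(w),\qquad \En_B(w)=\En(w;\bar B,B).
\]
For a field on a finite set $B$, put $\delta w=\sum_eV_k'(\xi_e)\nabla w(e)-\sum_x\partial_xw_x$. Integration by parts in \eqref{eq:fibre} gives the standard identities \cite{HS,BBN}
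\begin{align}
\E[G\,\delta w\mid\eta_B]&=\E\Big[\sum_xw_x\,\partial_xG\Bigm|\eta_B\Big],\label{eq:ibp}\\
\E[(\delta w)^2\mid\eta_B]&=\E\Big[\sum_eV_k''(\xi_e)\nabla w(e)^2+\sum_{x,y\in B}\partial_yw_x\,\partial_xw_y\Bigm|\eta_B\Big].\label{eq:bochner}
\end{align}
In particular $\E(\delta w)^2\le\En_B(w)$. Let $F$ be a linear function of $\xi$. The potential in \eqref{eq:fibre} is uniformly convex with bounded Hessian, so the Poisson equation $\delta(\partial G)=F-\E[F\mid\eta_B]$ has a solution with two square-integrable derivatives. For $w=\partial G$ the matrix $(\partial_yw_x)$ is symmetric. Hence there is a field $w$ on $B$ with
\begin{equation}\label{eq:HS}
\delta w=F-\E[F\mid\eta_B],\qquad \En_B(w)=\E\Var(F\mid\eta_B).
\end{equation}

\begin{theorem}[Coercivity]\label{th:coer}
\begin{enumerate}
\item[(a)] If $w$ is a field on a finite set $B$, then $\|w_x\|_{3/2}\le C(1+\diam B)^C\,\En_B(w)^{1/2}$ for all $x$.
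\item[(b)] If $K\subset D$ is compact and $n$ is large, then every field $w$ on $\Lambda_n$ satisfies
\[
\sum_{x\in nK\cap\Z^d}\|\nabla w(x)\|_{4/3}^2\le C\,\En_{\Lambda_n}(w).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app}.

\subsection{Reference fields}

When $J(f)=\infty$, the energy of a deterministic field diverges as $k\to\infty$. We replace such fields by fields that are flat wherever the noise is near an end of $I$.

Fix smooth functions $\beta,\tilde\beta:\R\to[0,1]$ with the following properties. First, $\beta=1$ outside a compact set $I_0\subset I$. Second, $\tilde\beta=1$ on $\{\beta>0\}$. Third, $\tilde\beta=0$ on an interval whose $f$-probability is close enough to $1$, depending on $d$.

Given $\xi$, mark the edges independently with probabilities $\beta(\xi_e)$. Join any two vertices lying within graph distance $1$ of the same marked edge, and let $\Cl(x)$ be the resulting cluster of $x$. Define $\tilde\Cl(x)$ in the same way from $\tilde\beta$. Let $\Cl^+(x)$ be the cluster obtained by marking all edges with $\beta(\xi_e)>0$. Then $\Cl(x)\subset\Cl^+(x)\subset\tilde\Cl(x)$.

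\begin{lemma}\label{lem:ref}
Let $\Psi$ be a real function of finite vertex sets. Let $o$ be either of the fields $\E[\Psi(\Cl(\cdot))\mid\xi]$ and $\E[\Psi(\tilde\Cl(\cdot))\mid\xi]$. Fix $x$, and suppose that
\[
|\Psi(A)-\Psi(\{x\})|\le L(1+\diam A)^2
\]
whenever $A$ contains $x$ or a neighbor of $x$. Then
\begin{equation}\label{eq:ref1}
\|o_x-\Psi(\{x\})\|_4\le CL,\qquad \|\partial_yo_x\|_4\le CLe^{-c|x-y|}.
\end{equation}
For every function $\zeta$ of $\xi$ with values in $[0,1]$,
\begin{equation}\label{eq:ref2}
\E\big[\zeta\,\fe_x^{\Z^d}(o)\big]\le CL^2\big(\|\zeta\|_2+\|\partial_x\zeta\|_2\big).
\end{equation}
For the first of the two fields, $\partial_yo_x=0$ unless $y\in\Cl^+(x)$.
\end{lemma}

\begin{proof}
Let $r_e$ be the diameter of the cluster of $x$ when $e$ and all edges with $\tilde\beta>0$ are marked. Path counting gives exponential tails for $r_e$, uniformly in $e$.

The derivative of $o_x$ in $\xi_e$ equals $\beta'(\xi_e)$, or $\tilde\beta'(\xi_e)$, times the mean change in $\Psi$ caused by marking $e$. This change is at most $2L(1+r_e)^2$. It vanishes unless the cluster of $x$, with $e$ marked, contains both ends of $e$. This proves \eqref{eq:ref1}, and the same bounds hold for $o_{x+\be_i}$. It also proves the last assertion, because $\beta'\ne0$ implies $\beta>0$.

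The derivative terms in \eqref{eq:ref2} are bounded by \eqref{eq:ref1} and H\"older's inequality. For the remaining terms, let $e=(x,i)$ and $H=\zeta\,\nabla o(e)^2$. If some edge at $x$ has its value outside $I_0$, it is surely marked, and $\nabla o(e)=0$. Thus $V_k'$ is bounded on all edges at $x$ wherever $H$ or $\partial_xH$ is nonzero. Since $V_k''(\xi_e)=-\partial_xV_k'(\xi_e)$, integration by parts gives
\[
\E[V_k''(\xi_e)H]\le C\,\E\big[H+|\partial_xH|\big].
\]
H\"older's inequality completes the proof.
\end{proof}

For $p\in\R^d$, put $o^p_x=\E[\avg_{z\in\Cl(x)}p\cdot z\mid\xi]$. This field is linear in $p$, and the lemma applies to it with $L=C|p|$.

\subsection{The effective matrix}

Let $Q=\{0,\dots,R-1\}^d$ and $Q^-=\{1,\dots,R-2\}^d$. Define the cell energy by
\[
\En^*_Q(w)=\En(w;Q,\Z^d\setminus\partial Q).
\]
The derivatives at $\partial Q$ are left out because we will have no uniform bound on them. Call a field $\chi$ \emph{admissible} if all $\partial_y\chi_x$ lie in $L^2$, $\En_Q^*(\chi)<\infty$, and
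\begin{equation}\label{eq:adm}
\chi_x=0\quad\text{unless}\quad\Cl^+(x)\subset Q^-.
\end{equation}
Admissible fields form a vector space. Therefore
\[
p\cdot\ba_{k,R}\,p=R^{-d}\inf_{\chi\text{ admissible}}\En_Q^*(o^p+\chi)
\]
defines a symmetric matrix. Taking $\chi=0$ and using \eqref{eq:ref2} shows that $0\le\ba_{k,R}\le C\,\Id$.

Pass once and for all to a subsequence of $k$ along which $\ba_{k,R}\to\ba_R$ for every $R$. Put $R_j=2^{2^j}$, and let $\ba$ be a limit point of
\[
\frac1m\sum_{j=1}^m\ba_{R_j}\qquad(m\to\infty).
\]
In the next two propositions, $k=k(n)$ tends to infinity along the chosen subsequence, at an arbitrary speed.

\begin{proposition}[Upper bound]\label{prop:up}
Let $\psi\in C_c^\infty(D)$, $\psi_n(x)=n\psi(x/n)$ and $\eps>0$. There are fields $w=w^n$ on $\Lambda_n$ such that $\sup_x\|w_x-\psi_n(x)\|_1$ is bounded in $n$ and
\[
\limsup_{n\to\infty}n^{-d}\,\E(\delta w)^2\le\int_D\nabla\psi\cdot\ba\nabla\psi+\eps .
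\]
\end{proposition}

\begin{proof}
Define a field on $\Lambda_n$ by
\begin{equation}\label{eq:w0}
w^0_x=\E\Big[\mathbf 1\{\Cl(x)\subset\Lambda_n\}\avg_{\Cl(x)}\psi_n\Bigm|\xi\Big].
\end{equation}
The indicator matters only for clusters of diameter at least $cn$, and $|\psi_n|\le Cn$. So Lemma \ref{lem:ref} applies with $L=C$.

Fix $R$ and tile $\Z^d$ by the cells $z+Q$, $z\in R\Z^d$. Let $p_z=\nabla\psi(z/n)$. By Taylor's formula, the lemma applies to $w^0-o^{p_z}$ at the points of $z+Q$ with $L=CR/n$. In each cell take the translate of an admissible field whose cell energy is within $1/n$ of the infimum for $p_z$, choosing zero if $p_z=0$. Let $\chi$ be the sum of these fields, and put $w=w^0+\chi$. For large $n$ this is a field on $\Lambda_n$. Theorem \ref{th:coer}(a), applied in each cell, gives $\|\chi_x\|_1\le C_R$. Together with \eqref{eq:ref1} this proves the first assertion. The triangle inequality gives
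\begin{equation}\label{eq:cells}
\sum_z\En^*_{z+Q}(w)\le n^d\int_D\nabla\psi\cdot\ba_R\nabla\psi+o(n^d).
\end{equation}

Now consider the products $\partial_yw_x\,\partial_xw_y$ in \eqref{eq:bochner}. Call a pair exceptional if one of its vertices lies on the outer boundary of the cell of the other. For the other pairs, bound the product by the mean of the two squares. Both squares occur in \eqref{eq:cells}.

Suppose that $y$ lies on the outer boundary of the cell of $x$. Then $\chi_y=0$. Where $\partial_xw^0_y\ne0$ we have $y\in\Cl^+(x)$, so $\chi_x=0$ by \eqref{eq:adm}. Weak derivatives vanish almost everywhere on a zero set. Hence
\[
\partial_yw_x\,\partial_xw_y=\partial_yw^0_x\,\partial_xw^0_y\quad\text{almost surely}.
\]
By \eqref{eq:ref1}, the exceptional pairs contribute at most $Cn^d/R$. Thus
\[
\limsup_{n\to\infty} n^{-d}\,\E(\delta w)^2\le\int_D\nabla\psi\cdot\ba_R\nabla\psi+\frac CR .
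\]
By the definition of $\ba$, a suitable large $R=R_j$ gives the claim.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:low}
Let $w=w^n$ be fields on $\Lambda_n$ with $\En_{\Lambda_n}(w)\le Cn^d$. Suppose that $\E\nabla w(\lfloor n\,\cdot\rfloor)$ converges weakly in $L^2(D;\R^d)$ to $\mathbf p$. Then
\[
\liminf_{n\to\infty}n^{-d}\,\En_{\Lambda_n}(w)\ge\int_D\mathbf p\cdot\ba\,\mathbf p .
\]
\end{proposition}

\begin{proof}
Let $K\subset D$ be a closed cube and $K'\subset D$ a compact neighborhood of it. Let $p$ be the mean of $\mathbf p$ on $K$, and put
\[
\Gamma=nK\cap\Z^d,\qquad \mathsf e_n=|\Gamma|^{-1}\En(w;nK'\cap\Z^d,\Lambda_n).
\]
It is enough to show that
\begin{equation}\label{eq:local}
p\cdot\ba\,p\le\liminf_{n\to\infty}\mathsf e_n .
\end{equation}
Indeed, we can then sum over finitely many small cubes with disjoint neighborhoods and exhaust $D$. Fix $\eps\in(0,1)$. Constants $C$ below may depend on $K$, $K'$ and $p$, but not on $\eps$ or $R$.

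\emph{Step 1: averaging and localization.} Put
\[
\hat w_z=|\Gamma|^{-1}\sum_{x\in\Gamma}w_{x+z}\circ\tau_{-x},\qquad v=\nabla\hat w(0).
\]
Then $\E v\to p$, and $\|v\|_{4/3}\le C$ by Theorem \ref{th:coer}(b). For fixed $z$, the same theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:stat}
\|\nabla\hat w(z)-v\circ\tau_z\|_1\le|\Gamma|^{-1}\sum_{x\in\Gamma\triangle(\Gamma+z)}\|\nabla w(x)\|_1\longrightarrow0 .
\end{equation}
For a cell $Q$ of side $R$, let $\F_Q=\sigma(\xi_e:e\in E(Q))$ and
\[
u_z=\E[\hat w_z\mid\F_Q]-\avg_{x\in Q}\big(\E[\hat w_x\mid\F_Q]-p\cdot x\big).
\]
For $y\in Q$, the derivative $\partial_y$ commutes with this conditional expectation. For $y\notin\bar Q$, we have $\partial_yu=0$. For $y\in\partial Q$, integration by parts in the edges at $y$ outside $E(Q)$ shows that $\partial_yu_z\in L^2$; no uniform bound is needed there. Subtracting the spatial average decreases $\sum_{z\in Q}(\partial_yu_z)^2$. So Jensen's inequality gives, for large $n$,
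\begin{equation}\label{eq:uen}
\En^*_Q(u)\le R^d\,\mathsf e_n .
\end{equation}

\emph{Step 2: at most scales, $u$ is nearly affine.} Write $v=v'+v''$ with $|v'|\le M$ and $\|v''\|_1\le\eps$, where $M$ depends on $\eps$ but not on $n$. Let $\F_j=\sigma(\xi(x):|x|_\infty\le R_j)$ and $v_j=\E[v'\mid\F_j]$. Martingale increments are orthogonal, so
\begin{equation}\label{eq:goodj}
\|v_j-v_{j-1}\|_2\le\eps
\end{equation}
for all but at most $M^2/\eps^2$ indices $j$. Fix $m$, and take $j\le m$ satisfying \eqref{eq:goodj} and large in terms of $\eps$ and $M$. Let $R=R_j$, so that $R_{j-1}=\sqrt R$. All estimates below hold for $n$ large in terms of $m$ and $\eps$.

If $z\in Q$ has distance more than $\sqrt R$ from the complement of $Q$, then $\F_Q$ lies between the translates by $z$ of $\F_{j-1}$ and $\F_j$. The other points form a fraction at most $CR^{-1/2}$ of $Q$. By \eqref{eq:stat} and \eqref{eq:goodj},
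\begin{equation}\label{eq:approx}
\avg_{z\in Q}\|\nabla u(z)-v_{j-1}\circ\tau_z\|_1\le C\eps .
\end{equation}
Let $\ell=\lceil R^{3/4}\rceil$, and write $\phi^\ell(z)$ for the average of a function $\phi$ over $z+[0,\ell)^d$. Comparing $\phi$ with $\phi^\ell$ and applying the $L^1$ Poincar\'e inequality to $\phi^\ell$, we get
\[
\avg_Q\big|\phi-\avg_Q\phi\big|\le C\ell\avg_Q|\nabla\phi|+CR\avg_{[0,R-\ell]^d}|\nabla\phi^\ell| .
\]
Apply this to $\phi_z=u_z-p\cdot z$. The variables $v_{j-1}\circ\tau_z$ are bounded by $M$ and have range of dependence $2\sqrt R$. Their common mean is within $2\eps$ of $p$. So their average over a cube of side $\ell$ is within $2\eps+CMR^{-d/8}$ of $p$ in $L^1$. With \eqref{eq:approx}, this yields
\begin{equation}\label{eq:flat}
\avg_{z\in Q}\|u_z-p\cdot z\|_1\le C\eps R .
\end{equation}

\emph{Step 3: truncation.} Let $b(z)$ be the $\ell^\infty$ distance from $z$ to the complement of $Q^-$, and let $\tilde b_z=\E[\min_{\tilde\Cl(z)}b\mid\xi]$. Lemma \ref{lem:ref} applies to $\tilde b$ with $L=C$. Moreover $0\le\tilde b\le b$, and $\tilde b_z=0$ unless $\Cl^+(z)\subset Q^-$. Define
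\[
\omega=\operatorname{median}\big(o^p-\tilde b,\ u,\ o^p+\tilde b\big).
\]
Then $\omega-o^p$ is admissible.

Put $\Delta_z=|u_z-o^p_z|+b(z)-\tilde b_z$. If $\omega_z\ne u_z$, then $\Delta_z>b(z)$. Set
\[
\zeta_z=\min\Big\{1,\ \frac{\Delta_z+\sum_i\Delta_{z+\be_i}}{\sqrt\eps\,R}\Big\}\quad\text{if }b(z)\ge\sqrt\eps\,R+1,
\]
and $\zeta_z=1$ otherwise. Thus $\zeta_z=1$ whenever $\omega$ and $u$ differ at $z$ or at some $z+\be_i$. The median is $1$-Lipschitz for the maximum norm. Hence, with $B=\Z^d\setminus\partial Q$,
\[
\fe_z^B(\omega)\le\fe_z^B(u)+2\zeta_z\big(\fe^B_z(o^p)+\fe^B_z(\tilde b)\big)\quad\text{almost surely}.
\]
By \eqref{eq:flat}, \eqref{eq:uen} and \eqref{eq:ref1},
\[
\avg_{z\in Q}\|\zeta_z\|_2\le C\eps^{1/4},\qquad \avg_{z\in Q}\|\partial_z\zeta_z\|_2\le\frac{C}{\sqrt\eps\,R}\le C\eps^{1/4}.
\]
Now \eqref{eq:ref2} and \eqref{eq:uen} give $p\cdot\ba_{k,R_j}\,p\le\mathsf e_n+C\eps^{1/4}$.

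The number of excluded indices $j\le m$ is at most a constant $C_\eps$, and the matrices $\ba_{k,R}$ are bounded. Averaging over $j$ and letting $n\to\infty$, we obtain
\[
\frac1m\sum_{j=1}^mp\cdot\ba_{R_j}p\le\liminf_{n\to\infty}\mathsf e_n+C\eps^{1/4}+\frac{C_\eps}{m}.
\]
Let $m\to\infty$ along the sequence defining $\ba$, and then let $\eps\to0$. This proves \eqref{eq:local}.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We first prove (i) for the smoothed noise and then remove the smoothing. Log-concavity upgrades weak convergence to (ii) and (iii). For $x\in\Lambda_n$, put
\[
c_x=n^{d/2}\,\partial_xS_n=\sum_i\big(g_i((x-\be_i)/n)-g_i(x/n)\big)=O(1/n).
\]

\begin{proof}[Proof of (i)]
Take noise $f_{k(n)}$ as in Section \ref{sec:energy}. The coordinates of $\xi$ are independent, so
\begin{equation}\label{eq:apriori}
\limsup_{n\to\infty}\E W_n^2\le\limsup_{n\to\infty}\Var S_n\le s^2\int_D|g|^2 .
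\end{equation}
Let $w$ be given by Proposition \ref{prop:up}, and set $Z=n^{-d/2}\delta w$ and $\Theta=n^{-d}\sum_xc_xw_x$. Then $\Theta\to\int g\cdot\nabla\psi$ in $L^1$, and $\E[W_nZ]=\E\Theta$ by \eqref{eq:ibp}. Hence
\begin{equation}\label{eq:CR}
0\le\E(W_n-Z)^2\le\E W_n^2-\int_D\big(2g\cdot\nabla\psi-\nabla\psi\cdot\ba\nabla\psi\big)+\eps+o(1).
\end{equation}
It follows that $\liminf\E W_n^2\ge\sigma^2$.

For the reverse inequality, let $w'$ be the field in \eqref{eq:HS} for $F=n^{d/2}S_n$ and $B=\Lambda_n$. For any deterministic edge function $q$, identity \eqref{eq:ibp} gives
\[
\sum_eq_e\,\E\nabla w'(e)=\E\Big[\delta w'\sum_eq_e\xi_e\Big]\le Cn^{d/2}\Big(\sum_eq_e^2\Big)^{1/2}.
\]
So the multilinear interpolations of $n^{-1}\E w'(n\,\cdot)$ are bounded in $H^1_0(D)$. Every subsequence has a further subsequence along which they converge weakly, to some $\psi'$, and then $\E\nabla w'(\lfloor n\,\cdot\rfloor)$ converges weakly to $\nabla\psi'$. By \eqref{eq:ibp} and \eqref{eq:HS},
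\[
\E W_n^2=2n^{-d}\sum_xg(x/n)\cdot\E\nabla w'(x)-n^{-d}\En_{\Lambda_n}(w').
\]
Proposition \ref{prop:low} now gives $\limsup\E W_n^2\le\sigma^2$. Thus $\E W_n^2\to\sigma^2$.

Choose $\psi\in C_c^\infty(D)$ within $\eps$ of the supremum in \eqref{eq:sigma}. Then \eqref{eq:CR} gives $\|W_n-Z\|_2^2\le2\eps+o(1)$. Since $\E\Theta=\E[W_nZ]$ and $\Theta$ converges to a constant, we also have $\|\Theta-\sigma^2\|_1\le C\sqrt\eps+o(1)$. Let $\kappa_n(t)=\E[e^{itW_n}\mid\eta_n]$. By \eqref{eq:ibp},
\[
\E[Ze^{itW_n}\mid\eta_n]=it\,\E[\Theta e^{itW_n}\mid\eta_n].
\]
Therefore
\[
\E|\kappa_n'(t)+\sigma^2t\,\kappa_n(t)|\le\|W_n-Z\|_1+|t|\,\|\Theta-\sigma^2\|_1 .
\]
As $\eps$ is arbitrary, the left side tends to zero locally uniformly in $t$. Integrating the derivative of $e^{\sigma^2t^2/2}\kappa_n(t)$ shows that $\kappa_n(t)\to e^{-\sigma^2t^2/2}$ in $L^1$.

It remains to remove the smoothing. Fix $n$ and let $k\to\infty$. We have $f_k\to f$ almost everywhere and $f_k(t)\le Ce^{-c|t|}$. By dominated convergence, the law of $\eta_n$ restricted to $E(\Lambda_n)$ converges in total variation. For almost every value under the limit law, the densities \eqref{eq:fibre} converge, with all their moments. The conditional variances are uniformly integrable, because $S_n$ has bounded fourth moment. So $\E W_n^2$ and $\E|\kappa_n(t)-e^{-\sigma^2t^2/2}|$ converge to their values for $f$. Since $k(n)$ may grow arbitrarily fast, (i) holds for $f$.
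\end{proof}

From now on the noise has density $f$, unless stated otherwise.

\begin{proof}[Proof of (iv)]
For a symmetric matrix $\mathbf b$, if $\int\nabla\psi\cdot\mathbf b\nabla\psi\ge0$ for all $\psi\in C_c^\infty(D)$, then $\mathbf b\ge0$; this is seen by taking oscillating $\psi$. Taking $g=\lambda^{-1}\nabla\psi$ in \eqref{eq:sigma} therefore shows that, for $\lambda>0$,
\begin{equation}\label{eq:dual}
\sigma^2(g)\le\lambda\int|g|^2\ \text{ for all }g\in C_c^\infty(D;\R^d)\quad\Longrightarrow\quad\ba\ge\lambda^{-1}\Id .
\end{equation}
So $\ba\ge s^{-2}\Id$ by \eqref{eq:apriori}.

If $J(f)<\infty$, then \eqref{eq:ibp} holds for $f$ and the deterministic field $\psi_n$. Use
\begin{equation}\label{eq:score}
Z_n=n^{-d/2}\sum_eV'(\xi_e)\nabla\psi_n(e)
\end{equation}
in the inequality $\E W_n^2\ge2\E[W_nZ_n]-\E Z_n^2$. This gives $\sigma^2(g)\ge\int(2g\cdot\nabla\psi-J(f)|\nabla\psi|^2)$. For $g=\ba\nabla\psi$ we have $\sigma^2(g)=\int\nabla\psi\cdot\ba\nabla\psi$, and we obtain $\ba\le J(f)\Id$.

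By duality, the limits in (i) determine $\ba$. It therefore inherits the symmetries of the model. These include coordinate permutations and, if $f$ is even, coordinate reflections. In the latter case $\ba$ is scalar.

Finally, suppose that $f$ is not Gaussian. We adapt the argument of \cite{KLR}. Consider bounded centered functions $G$ of finitely many edges that are unchanged when a finitely supported gradient is added. We claim that the vectors $\sum_x\E[G\,\xi(x)]$ span $\R^d$.

Suppose instead that they are all orthogonal to some $q\ne0$. Take for $G$ the centered real and imaginary parts of $\exp(it\sum_ej_e\xi_e)$, where $j$ is a finitely supported divergence-free flow. For small $t$ we get
\[
\sum_{x,i}q_i\,(\log\hat f)'\big(t\,j(x,i)\big)=0 .
\]
The function $\log\hat f$ is analytic near $0$, and some cumulant of order $r+1\ge3$ is nonzero. So $\sum_{x,i}q_i\,j(x,i)^r=0$. Let $j$ carry current $2$ along a long segment in direction $i$, and return current $1$ along each of two adjacent parallel segments. Dividing by the length and letting it grow gives $q_i(2^r+2(-1)^r)=0$. Thus $q=0$, a contradiction.

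We can therefore choose such functions $G_1,\dots,G_d$ with $\sum_x\E[G_i\,\xi(x)]=\be_i$. For $g\in C_c^\infty(D;\R^d)$, the variable $T_n=n^{-d/2}\sum_{x,i}g_i(x/n)\,G_i\circ\tau_x$ is a function of $\eta_n$. We have $\E[S_nT_n]\to\int|g|^2$ and $\limsup\E T_n^2\le C_0\int|g|^2$, where we may take $C_0>s^{-2}$. Since $\E W_n^2\le\E(S_n-T_n/C_0)^2$, the hypothesis of \eqref{eq:dual} holds with $\lambda=s^2-1/C_0$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
Choose $\psi\in C_c^\infty(D)$ with $\int g\cdot\nabla\psi=1$. A small multiple of $\psi$ in \eqref{eq:sigma} shows that $\sigma^2>0$. Since $n^{-d}\sum_xc_x\psi_n(x)\to1$, for large $n$ there is a vertex $x$ with $|c_x|\ge c/n$. By Pr\'ekopa's theorem, $W_n$ then has a log-concave conditional density.

If log-concave densities converge weakly to a continuous density, they converge uniformly and obey a common exponential bound \cite{CS}. So (i) implies that $h(W_n\mid\eta_n)\to\frac12\log(2\pi e\sigma^2)$ in probability. Put $U_n=\Var(W_n\mid\eta_n)$. A log-concave density of variance $U$ is at most $U^{-1/2}$. Hence
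\[
\tfrac12\log U_n\le h(W_n\mid\eta_n)\le\tfrac12\log(2\pi eU_n).
\]
As $\E U_n$ is bounded, only the lower tail of $\log U_n$ needs attention. We claim that
\begin{equation}\label{eq:tail}
\PP(U_n<u)\le C\min\big\{u+n^{-1},\ n^{d/2+1}\sqrt u\big\},\qquad u>0 .
\end{equation}

For the first bound, use noise $f_k$, and define $Z$ and $\Theta$ as before from the field $w^0$ in \eqref{eq:w0}. Lemma \ref{lem:ref} gives $\E Z^2\le C$ and $\|\Theta-n^{-d}\sum_xc_x\psi_n(x)\|_1\le C/n$. By \eqref{eq:ibp} and the Cauchy--Schwarz inequality,
\[
U_n\ge\E[\Theta\mid\eta_n]^2/\E[Z^2\mid\eta_n].
\]
Markov's inequality gives the first bound uniformly in $k$, and we let $k\to\infty$.

For the second bound, take $x$ with $|c_x|\ge c/n$. Adding $t\nabla\mathbf 1_x$ to $\xi$ changes its law by at most $C|t|$ in total variation, since $f$ is bounded and unimodal. It fixes $\eta_n$ and shifts $S_n$ by $tn^{-d/2}c_x$. Choose $t$ so that this shift equals $4\sqrt u$. On $\{U_n<u\}$, Chebyshev's inequality shows that the two conditional laws are at total variation distance at least $1/2$. This proves \eqref{eq:tail}.

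Use the first bound for $r\le(d+4)\log n$ and the second for larger $r$. We obtain
\[
\limsup_{n\to\infty}\int_A^\infty\PP(\log U_n<-r)\,dr\le Ce^{-A}.
\]
This gives the required uniform integrability, and (ii) follows.

Now let $J(f)<\infty$, and let $\rho_n$ be minus the logarithmic derivative of the conditional density, evaluated at $W_n$. By \eqref{eq:ibp} for the field $\psi_n$,
\[
\rho_n=\frac{\E[Z_n\mid W_n,\eta_n]}{n^{-d}\sum_xc_x\psi_n(x)},
\]
with $Z_n$ as in \eqref{eq:score}. The $Z_n$ are sums of i.i.d.\ centered square-integrable variables, with weights bounded in $\ell^2$. So $(Z_n^2)$, and hence $(\rho_n^2)$, is uniformly integrable. When concave functions converge to a smooth function, their derivatives converge locally uniformly. Thus $\rho_n-W_n/\sigma^2\to0$ in probability, and $\E J(W_n\mid\eta_n)=\E\rho_n^2\to\sigma^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
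Write $\Phi=\Phi_{\Lambda_n}$. The configurations $Y$ and $\xi$ have the same residual $\eta_n$. Comparing \eqref{eq:post} with \eqref{eq:fibre}, we see that the centered posterior is the conditional law of $\E[\Phi\mid\eta_n]-\Phi$. The error of the posterior mean is $\Phi-\E[\Phi\mid\eta_n]$.

Given $\varphi$, let $g(u)=-\be_1\int_0^{u_1}\varphi(t,u_2,\dots,u_d)\,dt$. Then $\sigma^2(g)=\int_D\varphi\,\mathcal G\varphi$ and $c_x=n^{-1}\varphi(x/n)+O(n^{-2})$. Also
\[
W_n=n^{-d/2}\sum_xc_x\big(\Phi_x-\E[\Phi_x\mid\eta_n]\big).
\]
The covariance of $\Phi$ is $s^2$ times the inverse Dirichlet Laplacian, which has norm at most $Cn^2$. So the $O(n^{-2})$ terms contribute $o(1)$ in $L^2$. Apply Theorem \ref{th:main}(i) to every linear combination of $\varphi_1,\dots,\varphi_m$.
\end{proof}

\appendix
\section{Proof of Theorem \ref{th:coer}}\label{app}

Write $B_r(x)$ for the $\ell^\infty$ ball in $\Z^d$. Step 1 controls $\nabla w$ on most edges. Step 2 shows that every vertex starts a long path on which $w$ is nearly constant. Step 3 combines the two.

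\medskip\noindent\emph{Step 1: control on an event of high probability.}
We claim that for every large $r$ there are translation-covariant events $G_e$, with $G_e$ determined by the edges in $E(B_r(x))$ for $e=(x,i)$, such that for all large $k$
\begin{equation}\label{eq:good}
\PP(G_e^c)\le Ce^{-cr},\qquad \E\big[\mathbf 1_{G_e}\nabla w(e)^2\big]\le C_r\,\En_{B_r(x)}(w).
\end{equation}

Let $\xi^0$ be a configuration with values in $I$. Call an edge $e'$ \emph{free} if there is $\phi\in\R^{B_r(x)}$ with the following two properties. First, $\xi^0+\nabla\phi$ takes values in $I$ on all edges except possibly $e'$. Second, the open segment from $\xi^0_{e'}$ to $\xi^0_{e'}+\nabla\phi(e')$ either leaves $\bar I$ or is an interval on which $V$ is not affine.

Suppose that $e'$ is free. Let $O$ be a small neighborhood of $\xi^0$ in the coordinates $E(B_r(x))$, and put $\xi^t=\xi+t\nabla\phi$ for $\xi\in O$ and $t\in[0,1]$. On the open segment there are three points whose two difference quotients for $V_k$ differ by at least some $c_0>0$, for all large $k$. If $O$ is small, $V_k'(\xi^t_{e'})$ therefore changes by at least $c_0$ as $t$ runs over $[0,1]$. Let $t_1$ be the first time at which it has changed by $c_0$. Up to time $t_1$, the derivative $V_k'(\xi^t_{e'})$ is bounded, so $f_k(\xi^t_{e'})\ge c$. The other coordinates stay in a compact subset of $I$.

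Put $y(t)=\nabla w(e')(\xi^t)$. Average the inequality $y(0)^2\le2y(t)^2+2\int_0^{t_1}(y')^2$ over $t\in[0,t_1]$ with weight $V_k''(\xi^t_{e'})$. This gives
\[
y(0)^2\le C\int_0^{t_1}\big(V_k''(\xi^t_{e'})\,y(t)^2+y'(t)^2\big)\,dt,\qquad y'=\sum_z\phi_z\,\partial_z\nabla w(e').
\]
For $t\le t_1$, the density of the coordinates $E(B_r(x))$ at $\xi$ is at most a constant times its value at $\xi^t$. Integrating over $O$ and changing variables, we get
\begin{equation}\label{eq:O}
\E\big[\mathbf 1_O\nabla w(e')^2\big]\le C_O\,\En_{B_r(x)}(w).
\end{equation}
If the ends of $e$ are joined by a path of free edges, then \eqref{eq:O} also holds for $e$, with a smaller $O$.

We next show that, under $f$, such a path exists with probability at least $1-Ce^{-cr}$. If $I=\R$, then $e$ itself is almost surely free: take a suitable multiple of $\mathbf 1_x$, and use that $V$ is not affine on $\R$. Otherwise we may assume by symmetry that $\sup I<\infty$. Give the directed edges the lengths
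\[
l(z\to z+\be_j)=\sup I-\xi(z,j),\qquad l(z+\be_j\to z)=\xi(z,j)-\inf I,
\]
which lie in $(0,\infty]$. A function $\phi$ keeps an edge $\{z,z'\}$ inside $I$ exactly when $\phi_{z'}-\phi_z<l(z\to z')$ for both orientations.

The lengths are positive, so $\E e^{-\mu l}\le1/(4d)$ for both orientations when $\mu$ is large. The probability that some self-avoiding path of $m$ steps from a given vertex has length at most $t$ is then at most $2^{-m}e^{\mu t}$. The length $l(e)$ from $x$ to $x+\be_i$ has exponential tails. So, outside an event of probability $Ce^{-cr}$, the directed ball of radius $l(e)+1$ about $x$ lies in $B_r(x)$.

In that case take a shortest directed path from $x$ to $x+\be_i$. Let $z\to z'$ be one of its steps, along an edge $e'$. Let $\mathsf d$ be the directed distance from $z$ in the lattice with $e'$ deleted. Ties have probability zero, so $l(z\to z')<\mathsf d(z')$. Choose $t$ and $\alpha\in(0,1)$ with
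\[
l(z\to z')<\alpha t<t<\min\{\mathsf d(z'),\ l(z\to z')+1\},
\]
and put $\phi=\alpha\,(\min\{\mathsf d,t\}-t)$. This function is supported in the directed ball above. By the triangle inequality it keeps every edge other than $e'$ inside $I$, and it pushes $e'$ out of $\bar I$. Thus every edge of the path is free.

Finitely many of the neighborhoods $O$ therefore cover a set of $f$-probability at least $1-2Ce^{-cr}$. Let $G_e$ be their union. Since $f_k\to f$ in total variation, \eqref{eq:good} follows.

\medskip\noindent\emph{Step 2: paths to the boundary.}
Let $B$ be finite and let $w$ be any field with $\En_B(w)<\infty$. Write $\bar\E=\E[\,\cdot\mid\eta_B]$ and $\bar w=\bar\E w$, and put
\[
T=\sum_{z\in B}\Var(\Phi_{B,z}\mid\eta_B),\qquad H=\bar\E\sum_{z\in\bar B}\fe^B_z(w),\qquad M=\max_{z\in\bar B}|w_z-\bar w_z|.
\]
The Poincar\'e constant of a log-concave probability measure is at most a universal constant times the trace of its covariance \cite{KLS,Bob}. Hence $\bar\E M^2\le CTH$.

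We claim that, for a suitable constant $C_1$, every $x\in B$ is joined to $\partial B$ by a path on which
\begin{equation}\label{eq:path}
|\bar w_z-\bar w_x|\le\lambda_B:=C_1(|B|\,TH)^{1/2}.
\end{equation}
Fix $\eta_B$ and a number $\lambda>\lambda_B$. Let $A$ be the connected component of $x$ in $\{z\in\bar B:|\bar w_z-\bar w_x|\le\lambda\}$, and suppose that $A\subset B$. Define
\[
u_z=\mathbf 1_A(z)\,\big(\lambda-|w_z-\bar w_x|-M\big)_+ .
\]
For $z\in\partial A$, the positive part vanishes even without the indicator. So $|\nabla u(e)|\le|\nabla w(e)|$ on $E(B)$. Also
\[
\sum_{y\in B}(\partial_yu_z)^2\le4\sum_{z'\in\bar B}\sum_{y\in B}(\partial_yw_{z'})^2 .
\]
By \eqref{eq:bochner}, $\bar\E(\delta u)^2\le C|B|H$. Since $\partial_y\Phi_{B,x}=\mathbf 1\{x=y\}$ for $y\in B$, identity \eqref{eq:ibp} gives
\[
\lambda-2\bar\E M\le\bar\E u_x=\bar\E[\Phi_{B,x}\,\delta u]\le C(|B|\,TH)^{1/2}.
\]
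This is impossible if $C_1$ is large. So $A$ meets $\partial B$, and letting $\lambda\downarrow\lambda_B$ proves \eqref{eq:path}.

The discrete Poincar\'e inequality gives $|\Phi_B|^2\le C(1+\diam B)^2\sum_{e\in E(B)}\xi_e^2$. Hence $\|T\|_3\le C(1+\diam B)^{d+2}$. By Jensen's and H\"older's inequalities,
\begin{equation}\label{eq:poly}
\|\lambda_B\|_{3/2}+\|M\|_{3/2}\le C(1+\diam B)^C\,\En_B(w)^{1/2}.
\end{equation}
If $w$ vanishes on $\partial B$, then $|w_x|\le\lambda_B+M$. This proves part (a).

\medskip\noindent\emph{Step 3: proof of (b).}
Call a vertex $z$ good if $G_{e'}$ holds for every edge $e'$ with both ends in $B_1(z)$, and bad otherwise. A block of side $r$ contains a bad vertex with probability at most $Cr^de^{-cr}$. These block events have a range of dependence bounded independently of $r$. Fix $r$ so large that path counting gives exponential tails for the diameter of a cluster of such blocks.

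Let $e=(x,i)$ with $x\in nK$. Let $A_e$ be the connected component of $x$ in the set formed by the bad vertices and the two ends of $e$. Put $R_e=1+\max_{z\in A_e}|z-x|_\infty$. Then $\PP(R_e\ge R)\le Ce^{-cR}$.

Let $\Sigma$ be the set of vertices of $\partial A_e$ that can be joined to infinity outside $A_e$. This set consists of good vertices, and it is connected for $\ell^\infty$ adjacency \cite{Tim}. So any two of its vertices are joined by a path of edges $e'$ for which $G_{e'}$ holds.

Suppose that $R_e=R\le\sqrt n$, and apply Step 2 with $B=B_R(x)$ to both ends of $e$. Both paths must meet $\Sigma$. Therefore
\[
|\nabla w(e)|\le N_R:=2\lambda_B+4M+\sum_{e'\subset B_{R+1}(x)}\mathbf 1_{G_{e'}}|\nabla w(e')| .
\]
For large $n$, the ball $B'_R=B_{R+r+1}(x)$ lies in $\Lambda_n$. By \eqref{eq:good} and \eqref{eq:poly}, we have $\|N_R\|_{3/2}\le CR^C\En_{B'_R}(w)^{1/2}$. H\"older's inequality gives
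\[
\big\|N_R\mathbf 1\{R_e=R\}\big\|_{4/3}\le\|N_R\|_{3/2}\,\PP(R_e=R)^{1/12}.
\]
On the event $\{R_e>\sqrt n\}$, use part (a) with $B=\Lambda_n$ in the same way. Summing over $R$ and applying the Cauchy--Schwarz inequality, we obtain
\[
\|\nabla w(e)\|_{4/3}^2\le C\sum_{R\le\sqrt n}e^{-cR}\,\En_{B'_R}(w)+Cn^Ce^{-c\sqrt n}\,\En_{\Lambda_n}(w).
\]
Finally, sum over $e$. For each $R$, every term of $\En_{\Lambda_n}(w)$ is counted at most $CR^d$ times. This proves (b). \qed

\end{document}
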